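# The Value of a Refusal: How the Right to Withhold Content from GenAI Can Enrich the Platform

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a platform that could force its creators to share their content with its GenAI would want to do so. We study the game of Keinan and Ben-Porat, with its proportional allocation rule, and compare the platform's best pure equilibrium with the best it can achieve under enforced sharing. The right to opt out can raise the platform's revenue. For power costs with a common exponent, we determine the largest possible gain exactly, as a function of the cost and traffic exponents. Its supremum is $e$. The gain can come at the creators' expense: with linear traffic, there are two-creator instances in which the opt-out reduces their utility from about $1/e$ of the optimal surplus to almost nothing. For general convex costs and fixed GenAI efficiency, the largest gain is asymptotic to $\ln\frac1{1-\gamma}$ as the traffic elasticity $\gamma$ tends to one. Finally, for power costs, we find the largest factor by which an equilibrium can beat every full-sharing equilibrium, up to an additive term depending only on $\gamma$. This factor grows polynomially with the GenAI's efficiency.

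## 1 Introduction

Platforms increasingly train Generative AI (GenAI) systems on the content they host, and these systems then compete with the people who produced it. A common proposal for protecting creators is a right to opt out. Its effect seems easy to predict. Creators gain an option, and the platform must either pay for their consent or accept a weaker GenAI.

Keinan and Ben-Porat [1] give a model in which this prediction can be examined. Each creator chooses a content quality and a sharing level, and the platform returns a fraction of its GenAI revenue to those who share. Their analysis concerns *full-sharing equilibria* (FSE). To study these, they introduce an auxiliary *enforced sharing game*, in which creators cannot refuse. Every FSE is an equilibrium of the auxiliary game, so among FSEs the need for consent can only hurt the platform.

The auxiliary game is also a policy in its own right, and the original game has equilibria in which some creators refuse. This leads to our question: *Can the platform earn more when creators may opt out than when it can compel them to share, and if so, how much more?*

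### 1.1 Our Contribution

We make two contributions. The first answers this question with tight bounds. Let traffic grow as the $\gamma$-th power of total quality, where $\gamma\in(0,1]$.

**Theorem 1** (Informal version of Theorems 5, 6 and 10). *Under costs $a_ix^\theta$, the opt-out multiplies the platform's best equilibrium revenue by at most an explicit factor $\Lambda(\gamma,\theta)\in(1,e)$. This factor is tight for every $\gamma$ and $\theta$, and its supremum is $e$. For $\gamma=1$, some instances let the platform collect almost the entire optimal surplus. Under general convex costs, the factor grows as $\ln\frac1{1-\gamma}$ when $\gamma\to1$.*

The explanation lies in the incentives of a creator who withholds. A sharing creator improves the GenAI whenever she improves her content, so under full sharing the platform takes a fixed percentage of traffic. A withholding creator faces a GenAI whose quality she does not affect, so the percentage she loses falls as she invests. Her loss resembles a fixed fee more than a commission, and it discourages production less. The platform sets the size of this fee by paying *other* creators to train the GenAI.

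Our second contribution concerns the restriction to FSEs. Keinan and Ben-Porat leave open whether other equilibria can earn the platform more. For power costs and GenAI efficiency $\alpha$, we show that the largest possible ratio lies between $\Gamma$ and $\Gamma+12+1/\gamma$, where $\Gamma$ is explicit and grows as $\alpha^{1/(\theta-1)}$ (Theorem 9).

The tight examples for power costs use two creators and subgames with a unique pure equilibrium. They therefore do not depend on how a pure equilibrium is selected.

### 1.2 Related Work

The closest work is [1], whose model we use unchanged. It builds on the contest between humans and GenAI of Yao et al. [2], which has no sharing decision. Taitler et al. [3] study a single firm that sells data to a GenAI competitor.

Several recent papers compare rights over training data. Luo et al. [4] compare unpaid, mandatory sharing with a regime offering both compensation and an opt-out. Their two creators have fixed qualities. In their main analysis, both creators share under either regime and both gain from the second. Dai et al. [5] and Achim [6] show that individual rights may fail to sustain production, through buyer market power and substitutable data, respectively. We keep the compensation instrument the same in both regimes, and the platform's gain comes from a refusal that occurs in equilibrium.

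The gap between linear contracts and optimal surplus is well studied. Constants involving $e$ arise for wholesale prices in Cachon and Lariviere [7], and logarithmic gaps arise in Dütting, Roughgarden and Talgam-Cohen [8]. Bergemann, Heumann and Morris [9] bound the surplus that a buyer secures by paying a seller a constant share of its utility. Our upper bound for general costs adapts this line of reasoning, and our example there uses the familiar equal-revenue construction. Our new point is that a right to refuse can close such gaps while the allocation rule stays proportional.

## 2 Model

We recall the model of [1] in notation suited to our comparison.

**Creators.** There are $n\ge2$ creators. Creator $i$ chooses a quality $x_i\ge0$ and a sharing level $s_i\in[0,1]$. Her cost $c_i$ is twice differentiable and strictly convex, with $c_i(0)=c_i'(0)=0$ and $c_i'(x)\to\infty$. A *power cost instance* has $c_i(x)=a_ix^\theta$, with arbitrary $a_i>0$ and a common $\theta>1$. We write $X=\sum_ix_i$, $S=\sum_is_ix_i$ and $q_i=x_i/X$.

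**GenAI and traffic.** The GenAI has quality $\alpha S$, where $\alpha>0$, and we put $A=1+\alpha$. Traffic is $T=\mu X^\gamma$, and we choose units so that $\mu=1$. Human content receives the fraction
$$\kappa=\frac{X}{X+\alpha S}\in[1/A,1]$$
of this traffic, split in proportion to quality. The GenAI receives the rest.

**Revenue and utilities.** The platform commits to $\rho\in[0,1]$ and distributes that fraction of the GenAI's traffic in proportion to $s_ix_i$. Call $k_i=\kappa(1+\alpha\rho s_i)$ the *rate* of creator $i$. The payoffs in the resulting subgame $G(\rho)$ are
$$U_i=k_ix_iX^{\gamma-1}-c_i(x_i),\qquad U_P=(1-\rho)(1-\kappa)X^\gamma=X^\gamma\sum_iq_i(1-k_i).\tag{1}$$
All payoffs are zero if $X=0$. The platform's *take rate* is $U_P/T$. Under full sharing, every rate equals $k_\rho=(1+\alpha\rho)/A$, and the take rate $1-k_\rho$ ranges over $[0,\alpha/A]$.

### 2.1 Solution Concepts

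An FSE is a pure Nash equilibrium (PNE) of $G(\rho)$ with $\mathbf s=\mathbf 1$. An *enforced sharing equilibrium* (ESE) is a PNE of the game in which $\mathbf s=\mathbf 1$ is imposed.

**Definition 1.** The values $\mathrm{VOL}$, $\mathrm{ENF}$ and $\mathrm{OPT}$ are the suprema of $U_P$, over $\rho\in[0,1]$ and over the PNEs, ESEs and FSEs of $G(\rho)$, respectively.

Here $\mathrm{OPT}$ is the benchmark of [1], and $\mathrm{OPT}\le\min\{\mathrm{VOL},\mathrm{ENF}\}$. If $\gamma=0$, then $\mathrm{VOL}\le\alpha/A=\mathrm{ENF}$. We therefore assume $\gamma\in(0,1]$ throughout.

We use two results from [1, Section 3.1].

- **(F1)** For $x_i>0$, let $\tau_i=x_i/(X+\alpha\sum_{j\ne i}s_jx_j)$. The utility $U_i$ is strictly increasing, constant, or strictly decreasing in $s_i$ according as $\rho>\tau_i$, $\rho=\tau_i$, or $\rho<\tau_i$.
- **(F2)** Every $G(\rho)$ has a unique ESE, denoted $\mathcal X(\rho)$.

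By (F1), it suffices to check deviations with $s_i\in\{0,1\}$. Since $c_i'(0)=0$, every creator has positive quality and utility in every PNE and ESE. Finally, as in [1], let $\xi_i$ be the positive root of $c_i(z)=z^\gamma$. A creator whose rate is at most one has negative utility above $\xi_i$. This applies to every withholding creator, and to everyone under full sharing.

## 3 Equilibrium Analysis

We first show how a refusal changes the incentive to invest. All proofs appear in the appendix. Let $\ell(q)=1-(1-\gamma)q$.

**Lemma 2.** *Every PNE has $\mathbf s\in\{0,1\}^n$. In every PNE and ESE,*
$$c_i'(x_i)=k_i\sigma_iX^{\gamma-1},\qquad\text{where}\quad\sigma_i=\ell(q_i)+\bigl(1-(1+\alpha s_i)\kappa\bigr)q_i.\tag{2}$$
*Under power costs, $\sigma_i<\theta$.*

The number $\sigma_i$ is the elasticity of creator $i$'s revenue with respect to her quality. It equals $\ell(q_i)$ under full sharing and is at most $\ell(q_i)$ for any sharing creator. A withholding creator has the additional incentive $(1-\kappa)q_i$.

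### 3.1 Analysis under Power Costs

Define
$$m=\frac{\gamma}{\theta-\gamma},\qquad h(t)=t(1-t)^m,\qquad t^\star=1-\frac\gamma\theta=\frac1{1+m}.$$
The function $h$ increases on $[0,t^\star]$ and decreases on $[t^\star,1]$. Let $T_1$ be the traffic at $\mathcal X(1)$. Put $b_i=(\theta a_i)^{-1/(\theta-1)}$ and $\nu=m(\theta-1)\in(0,1]$.

**Lemma 3.** *In a power cost instance, $\mathcal X(\rho)=k_\rho^{1/(\theta-\gamma)}\mathcal X(1)$. Hence the ESE with take rate $t$ gives the platform $h(t)T_1$. Moreover, $T_1\ge\gamma^m(\sum_ib_i)^\nu$.*

Thus an enforcing platform chooses $\rho>0$ exactly when $t^\star<\alpha/A$, that is, when $(1+\alpha)\gamma>\theta$. A refusal can help the platform throughout this range.

**Proposition 4.** *Fix $\alpha,\gamma,\theta$ with $(1+\alpha)\gamma>\theta$, and let $q=1-\frac{\theta-\gamma}{\alpha\gamma}$. Some power cost instance has a PNE in which exactly one creator withholds, she produces a fraction $q$ of the content, and both platform revenue and traffic are strictly higher than in the platform-optimal ESE.*

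Near the boundary of this range, $q$ is small. The effect therefore does not require a creator who produces most of the content.

## 4 The Platform's Gain from the Opt-Out

We now determine how large the gain can be. Define
$$\Lambda(\gamma,\theta)=\max_{0\le t\le\min\{1,\theta-\gamma\}}\frac{h(t)}{h(t^\star)}\Bigl(1+\frac t\gamma\Bigr)^m.$$

**Theorem 5.** *Fix $\gamma\in(0,1]$ and $\theta>1$. Over all $n$, $\alpha$ and power cost coefficients,*
$$\sup\frac{\mathrm{VOL}}{\mathrm{ENF}}=\Lambda(\gamma,\theta).$$
*The supremum is approached with two creators, in subgames that have a unique PNE. Furthermore, $1<\Lambda(\gamma,\theta)\le(\theta/\gamma)^m<e$, and $\Lambda(1,\theta)\to e$ as $\theta\to1$.*

For linear traffic and quadratic costs, $\Lambda=8/(3\sqrt3)\approx1.54$. For the default exponents in the experiments of [1], namely $\gamma=0.8$ and $\theta=1.5$, we get $\Lambda\approx1.77$.

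*Proof sketch.* A creator's rate limits her elasticity, and so limits what the platform can earn from her. Jensen's inequality combines these individual limits. For tightness, we let one creator produce almost everything and withhold, while a small creator trains a very efficient GenAI. The large creator's elasticity is then about $\gamma+t$ at take rate $t$, compared with about $\gamma$ under enforcement.

### 4.1 The Effect on Creators

Let $W=\max_{\mathbf x}\{X^\gamma-\sum_ic_i(x_i)\}$ be the optimal joint surplus of the platform and the creators. The next result holds however weak the GenAI is.

**Theorem 6.** *Let $\gamma=1$. For every $\alpha>0$ and $\varepsilon\in(0,1)$, there is a two-creator power cost instance with the following properties.*

1. *In the platform-optimal ESE, the platform's revenue and the creators' total utility are each within $\varepsilon W$ of $W/e$.*
2. *Some subgame $G(\rho)$ has a unique PNE, and it gives the platform at least $(1-\varepsilon)W$.*

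*Consequently, the creators receive at most $\varepsilon W$ in that PNE and in every PNE that the platform prefers to it.*

## 5 The Cost of Requiring Full Sharing

Next, we compare $\mathrm{VOL}$ with $\mathrm{OPT}$ under power costs. Let $r_i$ be creator $i$'s share of total quality in the ESE. By Lemma 3, it does not depend on $\rho$. Label the creators so that $r_1$ is largest, and let $\delta=1-r_1$.

**Lemma 7.** *Every power cost instance satisfies*
$$\frac1{\alpha\delta}\le\frac{T_1}{\mathrm{OPT}}\le\frac1{\alpha\delta}+(1+m)\Bigl(2+\frac1\gamma\Bigr).$$

When $\delta$ is small, the largest creator faces little competition if she refuses, so her consent is expensive. If the platform lets her refuse, it can use the traffic taken from her to pay the others a rate above one, which is impossible under full sharing. The value of doing so is measured by
$$\Gamma=\max_{\rho\in[0,1]}(1-\rho)(1+\alpha\rho)^{\frac1{\theta-1}}=\begin{cases}1&\alpha\le\theta-1,\\[2pt] \dfrac{\theta-1}{\alpha}\Bigl(\dfrac{1+\alpha}{\theta}\Bigr)^{\frac{\theta}{\theta-1}}&\alpha>\theta-1.\end{cases}$$

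**Lemma 8.** *In a power cost instance, every PNE that is not an FSE satisfies $U_P\le\max\{\Gamma,4e\}\,\alpha\delta T_1$.*

**Theorem 9.** *Fix $\alpha>0$, $\gamma\in(0,1]$ and $\theta>1$. Over all $n$ and power cost coefficients,*
$$\Gamma\le\sup\frac{\mathrm{VOL}}{\mathrm{OPT}}\le\Gamma+12+\frac1\gamma.$$
*The lower bound is approached with two creators, in subgames that have a unique PNE.*

For example, $\theta=1.5$ and $\alpha=5$ give $\Gamma=6.4$. Lemmas 7 and 8 also show that the opt-out can hurt the platform badly. For fixed $\alpha,\gamma,\theta$, the ratio $\mathrm{VOL}/\mathrm{ENF}$ tends to zero as $\delta\to0$.

## 6 Extension to General Convex Costs

Without power costs, the constant $e$ no longer bounds the gain.

**Theorem 10.** *Fix $\alpha>0$, and consider the supremum of $\mathrm{VOL}/\mathrm{ENF}$ over all $n$ and all costs allowed in Section 2. It is finite for every $\gamma<1$, equals $(1+o(1))\ln\frac1{1-\gamma}$ as $\gamma\to1$, and is infinite at $\gamma=1$.*

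## 7 Discussion and Future Work

A right to opt out changes how creators are paid at the margin, and the platform can exploit this. Evaluating the right only at full-sharing equilibria can therefore misjudge who benefits from it.

Our bounds are worst-case statements, and the extremal instances have very unequal costs. Three questions remain open. The first is the exact gain for each fixed $\alpha$, since the supremum in Theorem 5 also ranges over $\alpha$. The second is the additive gap in Theorem 9. The third is how the comparison changes when the GenAI has diminishing returns to data.

## A Omitted Proofs from Section 3

We write $R_i=k_ix_iX^{\gamma-1}$ for creator $i$'s revenue. Logarithmic differentiation gives
$$\frac{x_i}{R_i}\frac{\partial R_i}{\partial x_i}=1+\gamma q_i-(1+\alpha s_i)\kappa q_i=\sigma_i.$$

### A.1 An Auxiliary Lemma

A withholding creator's utility need not be concave. The following lemma says when (2) is nevertheless sufficient.

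**Lemma 11.** *Fix the strategies of the creators other than $i$, with positive total quality.*

*(a) With $s_i=1$, the revenue $R_i$ is concave in $x_i$.*

*(b) Suppose that $c_i$ is a power cost, that (2) holds at $(x_i,0)$ with $x_i>0$, and that $1-\kappa\le\theta-\gamma$ there. Then $(x_i,0)$ is optimal among strategies with $s_i=0$.*

*Proof.* (a) Let $O=\sum_{j\ne i}x_j$ and $D_0=O+\alpha\sum_{j\ne i}s_jx_j\le AO$. At quality $z$, the revenue is $(1+\alpha\rho)f_1^\gamma f_0^{1-\gamma}$, where
$$f_0=\frac z{Az+D_0},\qquad f_1=(z+O)f_0=\frac zA+\Bigl(O-\frac{D_0}A\Bigr)f_0.$$
Both functions are nonnegative and concave, so their weighted geometric mean is concave.

(b) Moving to quality $vx_i$ multiplies $X$ by $g=1-q_i+q_iv$. It multiplies $X+\alpha S$ by $\kappa g+1-\kappa\ge g^\kappa$. The new utility is therefore at most
$$R_i\Bigl(F(v)-\frac{\sigma_iv^\theta}{\theta}\Bigr),\qquad F(v)=vg^d,\quad d=\gamma-\kappa\in(-1,\theta-1],$$
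with equality at $v=1$. With $w=q_iv/g\in(0,1)$, we have $F'=g^d(1+dw)>0$ and
$$\frac{vF''}{F'}=dw+\frac{dw(1-w)}{1+dw}\le\max\{d,0\}\le\theta-1.$$
Thus $F'(v)/v^{\theta-1}$ is non-increasing. It equals $\sigma_i$ at $v=1$, so the upper bound is maximized there. ∎

### A.2 Proofs of the Main Results

**Proof of Lemma 2.** Qualities are positive, so (2) is the first-order condition. Suppose that $0<s_i<1$ in a PNE. By (F1), both $(x_i,0)$ and $(x_i,1)$ are best responses, and they have the same revenue. By (2), they have the same elasticity. However,
$$(1+\alpha s_i)\kappa q_i=\frac{1+\alpha s_i}{1/\tau_i+\alpha s_i}$$
is strictly increasing in $s_i$, because $\tau_i<1$. This is a contradiction. Under power costs, (2) reads $\theta c_i(x_i)=\sigma_iR_i$, and positive utility gives $\sigma_i<\theta$. ∎

**Proof of Lemma 3.** Let $\lambda=k_\rho^{1/(\theta-\gamma)}$. Under enforcement, each utility at $\lambda\mathbf x$ in $G(\rho)$ is $\lambda^\theta$ times the utility at $\mathbf x$ in $G(1)$. Together with (F2), this proves the first two claims. At $\mathcal X(1)$, equation (2) gives
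$$(q_i/b_i)^{\theta-1}X^{\theta-\gamma}=\ell(q_i)\ge\gamma.$$
Solving for $q_i$ and summing yields $X^{\theta-\gamma}\ge\gamma(\sum_ib_i)^{\theta-1}$. Raising this to the power $m$ proves the last claim. ∎

**Proof of Proposition 4.** Let creator 1 play $(q,0)$, and let each other creator play $(\frac{1-q}{n-1},1)$. Then $X=1$, $\kappa=\gamma/\theta$ and $U_P=(1-\rho)t^\star$. Choose the coefficients so that (2) holds. Note that $a_1$ does not depend on $n$ or $\rho$.

*Step 1: The profile is a PNE.* Since $1-\kappa=t^\star\le\theta-\gamma$, Lemma 11 rules out deviations in quality alone. Creator 1 has positive utility, because $\sigma_1=1+(\gamma-\kappa)q<\theta$. At $\rho=0$, (F1) shows that her best sharing payoff is strictly below her current payoff. By continuity, this remains true for small $\rho>0$, uniformly in $n$.

Fix such a $\rho$. For $j>1$ we have $a_j=\Theta(n^{\theta-1})$, so $\xi_j<\rho q$ for large $n$. Withholding gives $j$ negative utility above $\xi_j$. At smaller positive qualities it is worse than sharing, since $\tau_j<\rho$.

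*Step 2: Comparison with enforcement.* Take a sequence of these equilibria with $\rho\to0$ and $n\to\infty$. Then $c_j'(x_j)\to\kappa$ for $j>1$. The platform-optimal ESE $\mathbf y$ has rate $\kappa$ and revenue $t^\star Y^\gamma$, where $Y=\sum_iy_i$. It suffices to show that $\limsup Y<1$.

Otherwise, $Y\ge1-o(1)$ along a subsequence. For $j>1$, equation (2) gives $c_j'(y_j)\le\kappa+o(1)$, so $\sum_{j>1}y_j\le1-q+o(1)$. Hence both $y_1$ and $y_1/Y$ are at least $q-o(1)$. Creator 1's ESE condition then implies $c_1'(q)\le\kappa\ell(q)$. By construction, however, $c_1'(q)=\kappa(\ell(q)+t^\star q)$. ∎

## B Omitted Proofs from Section 4

### B.1 A Family of Two-Creator Instances

Fix $\alpha,\gamma,\theta$, together with $\rho\in(0,1)$ and $u>0$. Consider the *target profile* $\mathbf x=(1,u)$, $\mathbf s=(0,1)$. At this profile,
$$\kappa=\frac{1+u}{1+Au},\qquad\sigma_2(u)=\frac{\gamma u}{1+u}+\frac1{1+Au}\le1,\qquad\sigma_1(u)=1+\gamma-\sigma_2(u)\ge\gamma.$$
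Creator 1's revenue is $R=\kappa(1+u)^{\gamma-1}\le1$, and $U_P=(1-\rho)\alpha uR$. Define power costs through (2):
$$\theta a_1=R\sigma_1(u),\qquad\theta a_2u^{\theta-1}=(1+\alpha\rho)R\sigma_2(u).\tag{3}$$
Write $\xi=\xi_2=a_2^{-1/(\theta-\gamma)}$. Under full sharing, creator 1's utility is at most
$$V=\max_z\{k_\rho z^\gamma-a_1z^\theta\}=t^\star k_\rho^{1+m}\Bigl(\frac\gamma{\theta a_1}\Bigr)^m.$$

**Lemma 12.** *The target profile is the unique PNE of $G(\rho)$ if*

*(i) $1-\kappa\le\theta-\gamma$,*

*(ii) $R-a_1>V+A\xi+(\xi/\rho)^\gamma$, and*

*(iii) $(u\sqrt A)^{\theta-1}\sigma_1(u)<\gamma\,\sigma_2(u)$.*

*Proof. Step 1: Existence.* By (i) and Lemma 11, neither creator gains by changing only her quality. By (ii), creator 1 does not gain by sharing, and $\xi<\rho$. Withholding gives creator 2 negative utility above $\xi$. At smaller positive qualities it is worse than sharing, since $\tau_2<\rho$.

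*Step 2: The sharing profile is unique.* Take a PNE with $\mathbf s\ne(0,1)$. Then either $\mathbf s=(1,1)$ or $s_2=0$, and in both cases $x_2\le\xi$. By playing $(1,0)$, creator 1 would obtain at least
$$\frac1{1+A\xi}-a_1\ge R-a_1-A\xi>V+(\xi/\rho)^\gamma.$$
If $\mathbf s=(1,1)$, she currently obtains at most $V$. If $s_2=0$, then $\rho\le\tau_2\le\xi/X$, so the entire traffic is at most $(\xi/\rho)^\gamma$. In both cases she has a profitable deviation.

*Step 3: The qualities are unique.* Take a PNE with $\mathbf s=(0,1)$, and let $v=x_2/x_1$. Dividing the two first-order conditions gives $\Phi(v)=\Phi(u)$, where
$$\Phi(v)=v^{\theta-1}\sigma_1(v)/\sigma_2(v).$$
On $[A^{-1/2},\infty)$, condition (iii) gives $\Phi\ge\gamma A^{-(\theta-1)/2}>\Phi(u)$. So both $u$ and $v$ lie below $A^{-1/2}$. In that range,
$$\sigma_2'(v)=\frac\gamma{(1+v)^2}-\frac A{(1+Av)^2}<0,$$
because $A(1+v)^2-(1+Av)^2=\alpha(1-Av^2)>0$. Thus $\Phi$ is strictly increasing there, and $v=u$. Creator 1's first-order condition now gives $x_1^{\theta-\gamma}=1$. ∎

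We also need the behavior of these instances under enforcement. For fixed $\gamma$ and $\theta$,
$$\xi\to0\ \text{ and }\ \theta a_1\to\bar a>0\quad\Longrightarrow\quad r_2\to0\ \text{ and }\ T_1\to(\gamma/\bar a)^m.\tag{4}$$
Indeed, creator 2 produces at most $\xi$ in $\mathcal X(1)$, while the total $Y$ is bounded away from zero by Lemma 3. So $r_2\to0$. The limit of $T_1=Y^\gamma$ follows from $\theta a_1r_1^{\theta-1}Y^{\theta-\gamma}=\ell(r_1)$.

### B.2 Proofs of the Main Results

**Proof of Theorem 5.** Fix a PNE. Let $t_i=1-k_i$ and
$$H=\max_{0\le t\le\alpha/A}h(t)=\mathrm{ENF}/T_1.$$

*Step 1: A bound for each creator.* We claim that
$$t_i\,(k_i\sigma_i/\gamma)^m\le\Lambda H.\tag{5}$$
This is immediate if $t_i\le0$. Otherwise $0<t_i\le\alpha/A$, and the left side equals $h(t_i)(\sigma_i/\gamma)^m$. Since $(1+\alpha s_i)\kappa\ge k_i$,
$$\sigma_i\le\ell(q_i)+t_iq_i\le\max\{1,\gamma+t_i\}.$$
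Note also that $1-\gamma\le t^\star\le\min\{1,\theta-\gamma\}$.

If $t_i\le t^\star$, then $h(t_i)\le H$ and $(\sigma_i/\gamma)^m\le(1+t^\star/\gamma)^m\le\Lambda$. If $t_i>t^\star$, then $H=h(t^\star)$. In this case put $t=\min\{t_i,\theta-\gamma\}\ge t^\star$. We have $h(t_i)\le h(t)$, and $\sigma_i\le\gamma+t$ because $\sigma_i<\theta$. Both cases give (5).

*Step 2: Aggregation.* By (2), $(k_i\sigma_i)^m=X^\gamma(q_i/b_i)^\nu$. Using (1), (5), Jensen's inequality and Lemma 3, in that order,
$$U_P=\sum_iq_it_iX^\gamma\le\Lambda H\gamma^m\sum_iq_i\Bigl(\frac{b_i}{q_i}\Bigr)^\nu\le\Lambda H\gamma^m\Bigl(\sum_ib_i\Bigr)^\nu\le\Lambda\cdot\mathrm{ENF}.$$

*Step 3: Tightness.* Fix $0<t<\min\{1,\theta-\gamma\}$ and a small $\rho>0$. In (3), put $u=\frac t{(1-t)\alpha}$ and let $\alpha\to\infty$. Then $\kappa$, $R$ and $\sigma_2$ tend to $1-t$, while $\sigma_1\to\gamma+t$. Condition (i) eventually holds. So does (iii), since $u\sqrt A\to0$.

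For (ii), we have $a_2=\Theta(\alpha^\theta)$, so $A\xi=\Theta(\alpha^{-m})\to0$. Moreover,
$$R-a_1\to(1-t)\Bigl(1-\frac{\gamma+t}\theta\Bigr)>0,$$
while $V$ tends to a constant multiple of $\rho^{1+m}$. Thus (ii) eventually holds if $\rho$ is small enough.

In the unique PNE, $U_P\to(1-\rho)t$. By (4) and Lemma 3,
$$\mathrm{ENF}\to h(t^\star)\Bigl(\frac\gamma{(1-t)(\gamma+t)}\Bigr)^m.$$
The ratio tends to $(1-\rho)(1+t/\gamma)^mh(t)/h(t^\star)$. Letting $\rho\to0$ and taking the supremum over $t$ gives $\Lambda$.

*Step 4: The range of $\Lambda$.* Choosing $t=t^\star$ shows that $\Lambda>1$. Since $h(t)\le h(t^\star)$ and $t\le\theta-\gamma$, we have $\Lambda\le(\theta/\gamma)^m=(1+1/m)^m<e$. For $\gamma=1$ and $\theta=1+\zeta$, choosing $t=\zeta$ gives $\Lambda\ge\theta\bigl((1-\zeta)\theta^2\bigr)^{1/\zeta}$, which tends to $e$ as $\zeta\to0$. ∎

**Proof of Theorem 6.** In (3), put $\rho=\varepsilon/3$, $\theta=1+\zeta$ and $u=(1-\rho)\zeta/\alpha$, and let $\zeta\to0$. Then
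$$R=\kappa=1-(1-\rho)\zeta+O(\zeta^2),\qquad\sigma_1=2-\sigma_2=1+(1-\rho)\zeta+O(\zeta^2).$$
Hence $\theta a_1=1+O(\zeta^2)$ and $R-a_1=\rho\zeta+O(\zeta^2)$. Since $u^\zeta\to1$, we also have $a_2\to1+\alpha\rho$.

Condition (i) holds for small $\zeta$. Both $\xi=a_2^{-1/\zeta}$ and $V$ are exponentially small in $1/\zeta$, so (ii) holds. Condition (iii) holds because
$$(u\sqrt A)^\zeta\sigma_1/\sigma_2=\exp(\zeta\ln\zeta+O(\zeta))<1.$$
The target profile is therefore the unique PNE, and $U_P\sim(1-\rho)^2\zeta$.

Since $\gamma=1$, the profile $\mathcal X(1)$ maximizes the joint surplus, and each creator's cost in any ESE is $1/\theta$ of her revenue. So $W=t^\star T_1$. Also $T_1=(\theta a_1)^{-1/\zeta}+O(\xi)\to1$, which gives $W\sim\zeta$. As $(1-\rho)^2>1-\varepsilon$, Part 2 follows.

For small $\zeta$ we have $t^\star<\alpha/A$, so the platform-optimal ESE has rate $1/\theta$. It gives the platform $\theta^{-1/\zeta}W$ and the creators $\theta^{-1-1/\zeta}W$. Both coefficients tend to $1/e$, proving Part 1. The final assertion follows from $U_P+\sum_iU_i\le W$. ∎

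## C Omitted Proofs from Section 5

For the two lemmas, we rescale quality and payoffs so that $\mathcal X(1)$ has total quality one. This preserves the power cost form. We then have
$$T_1=1,\qquad\mathcal X(1)=(r_1,\dots,r_n),\qquad\theta a_ir_i^{\theta-1}=\ell(r_i).\tag{6}$$

**Proof of Lemma 7.** In an FSE, creator 1 can withhold at her current quality and obtain the rate $1/(1+\alpha\delta)$. So the take rate is at most $\alpha\delta$, and $\mathrm{OPT}\le\alpha\delta$.

For the other inequality, define $\omega$ by
$$\frac1\omega=\frac1{\alpha\delta}+\frac{1+m}\gamma.$$
Since $\omega<\alpha$, there is an ESE $\mathbf y$ with rate $k=1/(1+\omega)$. Let $Y$ be its total quality. We show that it is an FSE.

Otherwise, some creator $i$ has a best response $(z,0)$ that is strictly better than every strategy with $s_i=1$. After this deviation, let $LY$ be the total quality, $w$ her share of it, and $\kappa'$ her rate. Comparison with $(z,1)$ gives $\kappa'>k$. Since $1/\kappa'=1+\alpha(1-r_i)/L$, it follows that
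$$\alpha\delta/L<\omega.\tag{7}$$
In particular $L>1$, so $w>r_i$ and $z/y_i=Lw/r_i>L$. Dividing her first-order conditions at $(z,0)$ and $(y_i,1)$ gives
$$L^{\theta-\gamma}\le\frac{\kappa'}k\cdot\frac{\ell(w)+(1-\kappa')w}{\ell(r_i)}\le\frac1k\Bigl(\kappa'+\frac{1-\kappa'}\gamma\Bigr)\le1+\frac\omega\gamma.$$
Here we used $\ell(r_i)\ge\max\{\ell(w),\gamma\}$, and then $\kappa'>k$ and $\gamma\le1$. By Bernoulli's inequality and $1/(\theta-\gamma)\le1+m$,
$$\frac1L\ge1-\frac{(1+m)\omega}\gamma=\frac\omega{\alpha\delta}.$$
This contradicts (7).

Therefore $\mathrm{OPT}\ge h(1-k)=\omega(1+\omega)^{-1-m}$. Since $(1+m)\omega\le1$, we have $(1+\omega)^{1+m}\le1+2(1+m)\omega$. Thus $1/\mathrm{OPT}\le1/\omega+2(1+m)$, as claimed. ∎

**Proof of Lemma 8.** Let $P=\kappa X^{\gamma-1}$ and $K=(1+\alpha\rho)^{1/(\theta-1)}$. By (1), $U_P=(1-\rho)\alpha PS$. In the first two cases below we show that $PS\le K\delta$, which gives $U_P\le\Gamma\alpha\delta$. By (2) and (6), every sharing creator $j$ satisfies
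$$(x_j/r_j)^{\theta-1}\le(1+\alpha\rho)P\,\frac{\ell(q_j)}{\ell(r_j)}.\tag{8}$$

*Case 1: Creator 1 withholds and $X\le1$.* Here $PS\le S/X$. If $q_1\ge r_1$, then $S/X\le\delta$ and we are done. If $q_1<r_1$, her first-order condition gives
$$P\le(x_1/r_1)^{\theta-1}\frac{\ell(r_1)}{\ell(q_1)}\le X^{\theta-1}.$$
For a sharing creator with $q_j>r_j$, inequality (8) now gives $q_j\le Kr_j$. The same bound is trivial if $q_j\le r_j$. Summing yields $S/X\le K\delta$.

*Case 2: Creator 1 withholds and $X>1$.* Here $P\le X^{\gamma-1}\le1$. Every sharing creator has $r_j\le1/2$, so $r_j\le\ell(r_j)$. If $x_j>r_j$, then $q_j>r_j/X$, and
$$\frac{\ell(q_j)}{\ell(r_j)}\le1+(1-\gamma)\frac{r_j}{\ell(r_j)}\Bigl(1-\frac1X\Bigr)\le1+(1-\gamma)\ln X\le X^{1-\gamma}.$$
By (8), $x_j\le Kr_j$. This is also true if $x_j\le r_j$. Hence $PS\le K\delta$.

*Case 3: Creator 1 shares and some creator $j$ withholds.* We show that $\delta>1/4$. This suffices, because Theorem 5 then gives $U_P\le e\cdot\mathrm{ENF}\le e\alpha\le4e\alpha\delta$.

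Let $D=X+\alpha S$. By (F1),
$$\tau_1=\frac{x_1}{D-\alpha x_1}\le\rho\le\frac{x_j}D.$$
So $x_1\le x_j$, and hence $q_1\le1/2$. Also $1+\alpha\rho\ge D/(D-\alpha x_1)$. Since $\sigma_1=\gamma q_1+(D-Ax_1)/D$ and $\tau_1\le q_1$,
$$(1+\alpha\rho)\sigma_1\ge\gamma q_1+1-\tau_1\ge\ell(q_1)\ge\ell(1/2).$$
Dividing the first-order conditions of $j$ and $1$, and using $x_1\le x_j$ and $\sigma_j<\theta$, gives $a_j/a_1<\theta/\ell(1/2)$. If $\delta\le1/4$, however, (6) gives
$$\frac{a_j}{a_1}=\Bigl(\frac{r_1}{r_j}\Bigr)^{\theta-1}\frac{\ell(r_j)}{\ell(r_1)}\ge3^{\theta-1}\frac{\ell(1/4)}{\ell(3/4)}>\frac\theta{\ell(1/2)}.$$
The last step uses $3^{\theta-1}>\theta$ and $\ell(1/4)\ell(1/2)\ge\ell(3/4)$. This is a contradiction. ∎

**Proof of Theorem 9.** An FSE earns at most $\mathrm{OPT}$, so consider any other PNE. Theorem 5 gives
$$U_P\le(\theta/\gamma)^mh(t^\star)T_1=\frac{T_1}{1+m}.$$
Combining this with Lemmas 7 and 8,
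$$\frac{U_P}{\mathrm{OPT}}\le\max\{\Gamma,4e\}+2+\frac1\gamma\le\Gamma+12+\frac1\gamma,$$
where we used $\Gamma\ge1$ and $4e<11$.

For the lower bound, fix $\rho\in(0,1)$ and let $u\to0$ in (3). Then $\kappa$, $R$ and $\sigma_2$ tend to one. Also $\theta a_1\to\gamma$ and $\theta a_2u^{\theta-1}\to1+\alpha\rho$, so $\xi\to0$. Conditions (i) and (iii) eventually hold. So does (ii), since $R-a_1\to t^\star$ and $V\to t^\star k_\rho^{1+m}<t^\star$. The unique PNE thus has $U_P\sim(1-\rho)\alpha u$.

By (4), $T_1\to1$ and $\delta\to0$. Creator 2's first-order condition at $\mathcal X(1)$ gives $\theta a_2\delta^{\theta-1}\to1$, so $u/\delta\to(1+\alpha\rho)^{1/(\theta-1)}$. Since $\mathrm{OPT}\le\alpha\delta T_1$,
$$\liminf\frac{U_P}{\mathrm{OPT}}\ge(1-\rho)(1+\alpha\rho)^{1/(\theta-1)}.$$
Taking the supremum over $\rho$ completes the proof. ∎

## D Omitted Proofs from Section 6

**Proof of Theorem 10.** Write $\beta=1-\gamma$.

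*Step 1: Bounding surplus by enforced revenue.* For $k\in[0,1]$, let
$$W(k)=\max_{\mathbf x}\Bigl\{kX^\gamma-\sum_ic_i(x_i)\Bigr\},$$
and let $\hat T(k)$ be the traffic at its unique maximizer $\hat{\mathbf x}$. The function $W$ is convex, $W(0)=0$, and $W'=\hat T$ by the envelope theorem.

For $k\in[1/A,1)$, let $\mathbf y$ be the ESE with rate $k$, and denote the two totals by $\hat X$ and $Y$. If $\hat X>Y$, then some $i$ has $\hat x_i>y_i$. Yet
$$c_i'(\hat x_i)=k\gamma\hat X^{\gamma-1}\le k\gamma Y^{\gamma-1}\le c_i'(y_i),$$
contradicting strict convexity. So $\hat T(k)\le Y^\gamma\le\mathrm{ENF}/(1-k)$. For $k<1/A$, monotonicity gives $\hat T(k)\le\mathrm{ENF}\cdot A/\alpha$. Integrating,
$$W(1-v)\le\mathrm{ENF}\cdot\Bigl(\frac1\alpha+\ln\frac1v\Bigr)\qquad\text{for all }v\in(0,1].\tag{9}$$

*Step 2: The upper bound.* Let $\beta>0$, and consider a PNE with traffic $T$ and $U_P>\mathrm{ENF}$. Its total cost is at most $T-U_P$. Scaling its qualities by $p\in(0,1]$ and using convexity of the costs gives
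$$W(1-v)\ge(1-v)p^\gamma T-p(T-U_P).$$
We combine this with (9) twice. Taking $p=1$ and $v=\mathrm{ENF}/T$ gives
$$\frac{U_P}{\mathrm{ENF}}\le1+\frac1\alpha+\ln\frac T{\mathrm{ENF}}.$$
Taking $p=1/e$ and $v=\beta/4$, and using $(1-\beta/4)e^\beta-1\ge\beta/2$, gives
$$\frac T{\mathrm{ENF}}\le\frac{2e}\beta\Bigl(\frac1\alpha+\ln\frac4\beta\Bigr).$$
So the supremum is finite, and it is at most $(1+o(1))\ln(1/\beta)$ as $\beta\to0$.

*Step 3: The large creator.* For the lower bound, put $\lambda=A/\alpha$ and $C=1+\ln(1+4\lambda)$. For a large real number $N$, let
$$E=e^{-N-C},\qquad u=EN/\alpha,\qquad\rho=1/N.$$
We construct an instance with ratio at least $(1-o(1))N$ whenever $0\le\beta\le E/N$. This proves both remaining claims. For $\beta=0$, any large $N$ is allowed. For small $\beta>0$, solving $E/N=\beta$ gives $N\sim\ln(1/\beta)$.

Give creator 1 the cost
$$c_1(z)=z-E\ln(1+z/E)+\max\{z-1,0\}^3,$$
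which satisfies the assumptions of Section 2. We claim that she has a best response $(x,0)$ to $(u,1)$ with $x\in[1/2,3]$. Qualities above 3 give her negative utility, so a best response exists.

Suppose first that $\gamma=1$. Withholding at quality $Ew\le1$ gives her $Ef(w)$, where
$$f(w)=\ln(1+w)-\frac{Nw}{w+\lambda N}.$$
We have $f(1/E)>C$, while $f\le C-1$ on $[0,4\lambda]$. The derivative $f'$ has the sign of the convex quadratic $(w+\lambda N)^2-\lambda N^2(1+w)$, which is negative at $w=4\lambda$ when $N\ge4$. So the maximum of $f$ on $[4\lambda,1/(2E)]$ is at an endpoint. Moreover, $f(1/E)-f(1/(2E))\to\ln2$.

Since $1-k_\rho\ge1/(2\lambda)$, sharing gives her at most
$$E\max_{w\ge0}\Bigl\{\ln(1+w)-\frac w{2\lambda}\Bigr\}\le E\ln(2\lambda)\le E(C-1).$$
Thus $(1,0)$ is better, by at least $E/2$, than sharing at any quality and than withholding at any quality up to $1/2$.

For $X\le4$ and $\beta\le1/2$, the mean value theorem gives $|X^\gamma-X|\le6\beta$. Passing from $\gamma=1$ to $\beta\le E/N$ therefore changes each relevant payoff by at most $6E/N$. The claim follows for large $N$.

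*Step 4: The small creator.* Against $(x,0)$, creator 2's marginal revenue at $(u,1)$ is
$$M=(1+\alpha/N)\bigl(1+O(u+\beta)\bigr)\ge1+\frac\alpha{2N}.$$
Give her the cost $c_2(z)=az^\vartheta$ with $c_2'(u)=M$. As $\vartheta\downarrow1$, we have $a\to M$. Hence $\xi_2=a^{-1/(\vartheta-\gamma)}$ tends to zero if $\beta=0$, and otherwise to $M^{-1/\beta}\le e^{-\alpha/(4E)}$. We can therefore choose $\vartheta>1$ with $\xi_2\le\xi_2^\gamma\le E/N$.

By Lemma 11(a), $(u,1)$ is her best sharing strategy. Withholding gives negative utility above $\xi_2$. At smaller positive qualities it is worse than sharing, since $\tau_2\le2\xi_2<\rho$. The profile is thus a PNE, and
$$U_P=(1-\rho)\,\alpha u\,\kappa\,(x+u)^{-\beta}=(1-o(1))EN.$$

*Step 5: Revenue under enforcement.* Consider an ESE with take rate $t$, in which creator 1 produces $y\le3$. By (2),
$$\frac y{y+E}\le c_1'(y)\le(1-t)y^{-\beta}.$$
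It follows that
$$ty^\gamma\le y^\gamma-\frac{y^2}{y+E}\le y^\gamma-y+E\le E+6\beta.$$
The platform earns at most $ty^\gamma+\xi_2^\gamma\le E(1+7/N)$. Hence $\mathrm{VOL}/\mathrm{ENF}\ge(1-o(1))N$. ∎
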